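# Which Global Maximum Does an Infinite Population Choose? Flatness Criteria Generated by Vanishing Mutation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the infinite-population genetic algorithm with proportional selection and isotropic Gaussian mutation of variance $\sigma_k^2\to0$. The fitness has finitely many nondegenerate global maxima, and the initial density is positive near each. We ask which maximum the population chooses. All of them keep a positive share if $\sum k\sigma_k^2<\infty$, and this threshold is sharp. Beyond it the choice depends on the schedule: explicit schedules minimize the trace, the trace of the square root, or the determinant of the Hessian $\mathbf Q$ of the negative log-fitness. Our main result finds all criteria of this kind. For nonconstant $\Phi$, some schedule selects the unique minimizer of $\operatorname{tr}\Phi(\mathbf Q)$ on every such landscape if and only if $\Phi'$ is a Stieltjes function. Apart from a borderline case, we also determine which maxima of a given landscape can take over under some schedule. Some can do so only if the mutation is increased infinitely often. For $p>0$, the criterion $\operatorname{tr}\mathbf Q^p$ is attainable exactly when $p\le1$, and by a nonincreasing schedule exactly when $1/2\le p\le1$.**

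## I. Introduction

Convergence theorems for global optimization usually say that the search approaches the set of optimal points. When that set has several elements, they leave open which one is returned. The difference matters, because equally good solutions can differ greatly in their sensitivity to perturbation.

Qi and Palmieri [1] analyzed an infinite population in Euclidean space under selection and mutation, building on Ermakov and Zhiglyavskij [2]. They allowed finitely many global maxima and considered mutation schedules that drive the mean fitness to its maximal value. They also derived a recursion for the population covariance at a Gaussian peak, and proposed a rule that ties the mutation to the variance of fitness. These three ingredients suggest a question. *Which maximum receives the population, and how far can the designer control this choice through the schedule alone?*

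The closest results that we know come from two directions.

1) *Studies in population genetics:* The advantage of broad peaks under mutation is known as survival of the flattest [3], [4]. Lorenzi and Pouchol [5] treated equally high peaks in continuous time. Without mutation, they found limiting shares proportional to the initial density divided by $\sqrt{\det\mathbf Q}$. With constant mutation, letting time tend to infinity first and the mutation to zero afterwards, they identified the selected peak by semiclassical analysis. The relevant quantity there is $\operatorname{tr}\mathbf Q^{1/2}$, as in [6]. Quadratic landscapes are solved in [7], and the constant-mutation picture is applied to evolution strategies in [8]. In these results the mutation does not vary during the run.

2) *Studies in physics and optimization:* Annealing of the imaginary-time Schrödinger equation, a continuous-time relative of our model, was examined for harmonic and double wells in [9]. Slowly cooled Langevin diffusions distribute themselves among minimizers according to local Gibbs masses [10], [11]. For stochastic gradient descent, different functions of the Hessian can be targeted by adapting the noise covariance to the Hessian [12]. In our setting the noise is isotropic and knows nothing about the landscape. Only its size varies.

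3) *Outline of this paper:* We allow arbitrary vanishing schedules, including irregular ones. Section III gives the threshold for coexistence, and Section IV computes the criteria of some simple schedules. Section V classifies all criteria and the reachable maxima. Section VI shows what is lost if the mutation never increases, and Section VII treats the adaptive rule of [1]. The proofs are in the appendices.

## II. Formulation of the Problem

The population densities on $\mathbb R^m$ evolve by

$$f'_k=\frac{g f_k}{\bar g_k},\qquad f_{k+1}=f'_k*\mathcal N(\mathbf 0,\sigma_k^2\mathbf I),\qquad \bar g_k=\int g f_k .\tag{1}$$

This is recursion (7) of [1]. We take it as the definition of the model; see [13] for its relation to finite populations. The fitness $g>0$ and the initial density $f_0$ are assumed throughout to satisfy the following conditions.

a) $g$ is uniformly continuous and attains its supremum $g^*$ exactly at $\mathbf x_1,\dots,\mathbf x_n$, where $n\ge2$. Outside any neighborhood of these *peaks*, $\sup g<g^*$.

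b) $g$ is $C^2$ near each peak, and $\mathbf Q_i=-\nabla^2\log g(\mathbf x_i)$ is positive definite.

c) $\log g(\mathbf x)\ge-K(1+\|\mathbf x\|^4)$ for some $K$.

d) $f_0$ is bounded, and is bounded away from zero near each peak.

Any positive definite matrices can occur as the $\mathbf Q_i$: take for $g$ the maximum of $n$ Gaussian functions of equal height.

A *schedule* is a sequence $\sigma_k\ge0$ tending to zero. It is a *cooling* schedule if it is nonincreasing. Let $p_i(k)$ be the mass that $f_k$ gives to a small fixed neighborhood of $\mathbf x_i$. We say that $\mathbf x_i$ *takes over* if $p_i(k)\to1$.

For a function $\Phi$ on $(0,\infty)$, let $\operatorname{tr}\Phi(\mathbf Q)$ be the sum of its values at the eigenvalues of $\mathbf Q$.

*Definition:* A nonconstant function $\Phi$ is a *criterion* of a schedule if the following holds in every dimension and for every $g,f_0$ satisfying a)–d). Whenever $\operatorname{tr}\Phi(\mathbf Q_i)<\operatorname{tr}\Phi(\mathbf Q_j)$ for all $j\ne i$, the peak $\mathbf x_i$ takes over.

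Adding a constant to a criterion, or multiplying it by a positive number, gives another one. The answers will be expressed through the family

$$F_t(\mathbf Q)=\frac1t\log\det\big((1-t)\mathbf I+t\mathbf Q\big),\qquad 0\le t\le1.\tag{2}$$

It runs continuously from $F_0=\operatorname{tr}\mathbf Q-m$ to $F_1=\log\det\mathbf Q$. We write $F_t(q)$ in the scalar case.

## III. The Threshold for Coexistence

*Theorem 1: For every schedule the following hold.*

a) *$\bar g_k\to g^*$, and hence $\sum_ip_i(k)\to1$.*

b) *If $\sum k\sigma_k^2<\infty$, then $\liminf_k p_i(k)>0$ for every $i$.*

c) *If $\sum k\sigma_k^2=\infty$ and $F_t(\mathbf Q_i)<F_t(\mathbf Q_j)$ for all $t\in[0,1]$ and all $j\ne i$, then $\mathbf x_i$ takes over.*

The proof is in Appendices B and C. Part a) is a statement of the type found in [1], [2], and is included because we need it for arbitrary schedules. In one dimension, the condition on the $F_t$ says that $\mathbf x_i$ has the smallest curvature. In the plane it says that $\mathbf Q_i$ has both the smallest trace and the smallest determinant.

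The family (2) arises as follows. The mutations along a line of descent form a random walk, whose covariance matrix over time has eigenvalues $\lambda_a$. Each eigenvalue reduces the mass of a Gaussian peak by the factor $\det(\mathbf I+\lambda_a\mathbf Q)^{-1/2}$, and the schedule controls the $\lambda_a$. Real peaks are not Gaussian, and they exchange mass. The main technical task is to control these two effects with no regularity assumption on the schedule.

## IV. Three Notions of Flatness

*Theorem 2: The following schedules have the stated criteria.*

a) *If $\sigma_k>0$ and $1/\sigma_{k+1}-1/\sigma_k\to\gamma\in[0,\infty)$, then $\Phi(q)=\sqrt{\gamma^2+4q}$.*

b) *If $k\sigma_k\to0$ and $\sum k\sigma_k^2=\infty$, then $\Phi(q)=q$.*

c) *Let $k_{b+1}/k_b\to\infty$ and $c_b\to c\in(0,\infty]$, with $c_b/k_b\to0$. If $\sigma_{k_b}^2=c_b/k_b$ and $\sigma_k=0$ at all other times, then $\Phi(q)=\log(1+cq)$ for finite $c$, and $\Phi(q)=\log q$ for $c=\infty$.*

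The proof is in Appendix D. Slow cooling, such as $\sigma_k=k^{-\beta}$ with $0<\beta<1$, has $\gamma=0$ and reproduces the equilibrium criterion $\operatorname{tr}\mathbf Q^{1/2}$. At the rate $\sigma_k=\kappa/k$, the criterion depends on $\kappa$.

As an example, take three peaks in the plane with

$$\mathbf Q_1=\operatorname{diag}(1,1),\qquad \mathbf Q_2=\operatorname{diag}(2.25,\,0.09),\qquad \mathbf Q_3=\operatorname{diag}(9,\,0.01).\tag{3}$$

| Schedule (for large $k$) | Quantity minimized | Outcome |
|---|---|---|
| $\sigma_k=1/(k\log k)$ | none | all three peaks survive |
| $\sigma_k=1/(k\sqrt{\log k})$ | $\operatorname{tr}\mathbf Q$ | $\mathbf x_1$ takes over |
| $\sigma_k=1/\sqrt k$ | $\operatorname{tr}\mathbf Q^{1/2}$ | $\mathbf x_2$ takes over |
| $\sigma_k^2=b/b!$ at $k=b!$, otherwise $0$ | $\det\mathbf Q$ | $\mathbf x_3$ takes over |

## V. All Criteria and All Reachable Maxima

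*Theorem 3: A function $\Phi$ is a criterion of some schedule if and only if*

$$\Phi(q)=\Phi(1)+\int_{[0,1]}F_t(q)\,d\mu(t)\tag{4}$$

*for a nonzero finite positive measure $\mu$.*

No regularity of $\Phi$ is assumed. Equation (4) is equivalent to $\Phi'(q)=\int(1-t+tq)^{-1}d\mu(t)$, which is the general form of a Stieltjes function [14]. Thus $q^p$ is a criterion for $0<p\le1$. On the other hand, every criterion is concave, so no schedule can always prefer the smallest Frobenius norm.

For a fixed landscape, define

$$\Delta_i=\min_\theta\ \max_{0\le t\le1}\Big[\sum_{j\ne i}\theta_jF_t(\mathbf Q_j)-F_t(\mathbf Q_i)\Big],\tag{5}$$

where $\theta$ ranges over the probability vectors on the other peaks.

*Theorem 4: If $\Delta_i>0$, then $\mathbf x_i$ takes over under some schedule. If $\Delta_i<0$, it takes over under no schedule.*

Both theorems are proved in Appendix E. We do not decide the case $\Delta_i=0$. It is exceptional, since $\Delta_i$ strictly decreases when $\mathbf Q_i$ is scaled up.

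## VI. What Cooling Cannot Do

Write $\mathbf Q\prec\mathbf Q'$ if, for every $r=1,\dots,m$, the sum of the $r$ largest eigenvalues of $\mathbf Q^{1/2}$ is strictly less than the corresponding sum for $\mathbf Q'^{1/2}$.

*Theorem 5:*

a) *If $\mathbf Q_i\prec\mathbf Q_j$ for some $i$, then $\mathbf x_j$ takes over under no cooling schedule.*

b) *If $\Phi$ is a criterion of a cooling schedule, then $x\mapsto\Phi(x^2)$ is convex on $(0,\infty)$.*

c) *For $p>0$, the function $q^p$ is a criterion of a cooling schedule if and only if $1/2\le p\le1$.*

The proof is in Appendix F. In (3) we have $\mathbf Q_1\prec\mathbf Q_3$. Conditions a)–d) are preserved by (1), so part a) also applies to schedules that are eventually nonincreasing. Therefore $\mathbf x_3$ can take over, but only if the mutation is increased infinitely often.

## VII. Mutation Tuned by the Variance of Fitness

Suppose that $g$ is also $L$-Lipschitz, and let $\bar r(k)$ be the mean length of a mutation. Condition (23) of [1] ensures that the mean fitness increases. We impose it with a safety factor $\vartheta<1$:

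$$\bar r(k)\le\vartheta\,\frac{\operatorname{Var}_{f_k}[g]}{L\,\bar g_k}\qquad\text{for all }k.\tag{6}$$

*Theorem 6: Under a)–d) and (6), $\sum k\sigma_k^2<\infty$. Hence $\bar g_k\to g^*$, and every peak keeps a share bounded away from zero as $k\to\infty$.*

The proof is in Appendix G. The rule finds the optimal value, but it reduces the mutation too quickly to decide among the optimal points.

## VIII. Conclusion and Discussion

- **The schedule is a selection criterion.** A single sequence of step sizes, chosen with no knowledge of the landscape, can implement any criterion of the form (4). It can implement no other criterion of the form $\operatorname{tr}\Phi(\mathbf Q)$.
- **Reheating changes the set of possible outcomes.** Some maxima are reachable only when the mutation is raised again and again. We have not determined the full set of cooling criteria.
- **Limitations.** The results concern infinite populations, Gaussian mutation and nondegenerate peaks of exactly equal height. They are asymptotic, and the schedules built for Theorem 3 act very slowly.

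## Appendices

We normalize $g^*=1$ and put

$$s_k=\sigma_k^2,\qquad \bar\sigma_l=\sup_{\tau\ge l}\sigma_\tau,\qquad S_{l,k}=\sum_{\tau=l}^{k-1}s_\tau .$$

Positive constants $c,C$ may change from line to line. They never depend on the times $l<k$.

### Appendix A. Gaussian Estimates

Let $W$ be a scalar random walk with independent increments $W_{\tau+1}-W_\tau\sim\mathcal N(0,s_\tau)$. Let $\boldsymbol\Gamma=\boldsymbol\Gamma_{l,k}$ be the covariance matrix of $(W_\tau-W_l)_{l<\tau\le k}$. Denote its eigenvalues by $\lambda_a$, and put $t_a=\lambda_a/(1+\lambda_a)$. Define

$$D_{l,k}(q)=\det(\mathbf I+q\boldsymbol\Gamma),\qquad w_{l,k}(q)=q\,\mathbf 1^T(\mathbf I+q\boldsymbol\Gamma)^{-1}\mathbf 1,\qquad T_{l,k}=\sum_at_a .$$

We write $w_{l,k}=w_{l,k}(1)$ and omit the subscripts when they are clear. Gaussian integration gives

$$E\Big[e^{-\frac q2\sum_{\tau=l+1}^kW_\tau^2}\,\Big|\,W_l=y\Big]=D(q)^{-1/2}e^{-w(q)y^2/2}.\tag{A1}$$

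Let $\Lambda_{l,k}(\mathbf Q)$ be the sum of $\log D_{l,k}(q)$ over the eigenvalues $q$ of $\mathbf Q$. Then

$$\Lambda_{l,k}(\mathbf Q)-\Lambda_{l,k}(\mathbf I)=\sum_at_aF_{t_a}(\mathbf Q).\tag{A2}$$

We also use the covariance recursion (44) of [1], written for the inverse variance after selection:

$$z_{\tau+1}=q+\frac{z_\tau}{1+s_\tau z_\tau},\qquad Y_{l,k}(q)=\prod_{\tau=l}^{k-1}(1+s_\tau z_\tau).\tag{A3}$$

This is the recursion of a Stieltjes string with unit masses and gaps $s_\tau$ [15]. Unless stated otherwise, it starts from $z_0=q$. Then $q\le z_\tau\le q(\tau+1)$. Also $z_\tau\to\infty$, because $s_\tau\to0$ and the positive fixed point of $z\mapsto q+z/(1+sz)$ exceeds $\sqrt{q/s}$.

Call a positive function $h$ *tame* if $h(q)$ is nondecreasing and $h(q)/q$ is nonincreasing. In that case $h(q)/h(1)$ lies between $1$ and $q$. The function $w(q)$ is tame, sums of tame functions are tame, and (A3) preserves tameness.

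*Lemma 1:*

i) *If (A3) is started at time $l$ from any tame $z_l(q)$, then*

$$z_kY_{l,k}=(z_l+w(q))D(q),\qquad \Big|\log\frac{Y_{l,k}(q)}{Y_{l,k}(1)}-\log\frac{D(q)}{D(1)}\Big|\le|\log q|.$$

ii) *$T\log2\le\log\big(D(2)/D(1)\big)\le T$.*

iii) *$T_{l,k}\ge cS_{l,k}$, and $\sum_{\tau=l}^{k-1}(1+w_{\tau,k})^{-2}\le1+S_{l,k}$.*

iv) *$c\min(k-l,1/\bar\sigma_l)\le w_{l,k}\le k-l$, and $T_{l,k}\le\bar\sigma_l^2(k-l)^2$.*

v) *If $\sum ks_k=\infty$, then $T_{l,k}\to\infty$ as $k\to\infty$, for each $l$.*

*Proof:* i) Integrate (A1) against $e^{-z_ly^2/2}$. The right side gives $\sqrt{2\pi}\,[(z_l+w)D]^{-1/2}$. The left side, integrated forward one generation at a time, gives $\sqrt{2\pi}\,[z_kY_{l,k}]^{-1/2}$. The inequality follows because $z_k$ and $z_l+w$ are tame.

ii) We have $D(2)/D(1)=\prod_a(1+t_a)$.

iii) Write $\boldsymbol\Gamma=\mathbf B\mathbf B^T$ with $\mathbf B=\mathbf L\operatorname{diag}(\sigma_\tau)$, where $\mathbf L$ is the lower triangular matrix of ones. Since $\|\mathbf L^{-1}\|\le2$, we have $\mathbf B^T\mathbf B\succeq\operatorname{diag}(s_\tau)/4$. Hence $T\ge\sum s_\tau/(4+s_\tau)\ge cS$.

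Conditioning on the first step in (A1) gives $1/w_{\tau,k}=s_\tau+1/(1+w_{\tau+1,k})$, with $w_{k,k}=0$. Therefore

$$\frac1{(1+w_{\tau,k})^2}\le\frac1{w_{\tau,k}}-\frac1{1+w_{\tau,k}}=s_\tau+\frac1{1+w_{\tau+1,k}}-\frac1{1+w_{\tau,k}},$$

and the sum telescopes.

iv) Let $\mathbf e$ be the indicator of the first $N$ coordinates. By the Cauchy–Schwarz inequality,

$$w\ge\frac{(\mathbf 1^T\mathbf e)^2}{\mathbf e^T(\mathbf I+\boldsymbol\Gamma)\mathbf e}\ge\frac N{1+\bar\sigma_l^2N^2}.$$

Take $N=\min(k-l,\lceil1/\bar\sigma_l\rceil)$. The upper bounds follow from $\boldsymbol\Gamma\succeq0$ and $T\le\operatorname{tr}\boldsymbol\Gamma$.

v) Divide the times after $l$ into consecutive intervals. Compress $\boldsymbol\Gamma$ to the vectors that have zero sum on each complete interval and vanish elsewhere. Different intervals involve different increments, so the compression is block diagonal. The block of $\{a,\dots,b\}$ has trace

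$$\sum_{\tau=a}^{b-1}s_\tau\frac{(\tau+1-a)(b-\tau)}{b-a+1},$$

which tends to infinity with $b$. Choose the intervals so that every trace is at least $1$. By eigenvalue interlacing, each complete interval then contributes at least $1/2$ to $T$. **Q.E.D.**

We shall also need a matrix form of (A3). For $\sigma_\tau>0$, put

$$x=\sqrt q,\qquad \varphi_\tau=2\operatorname{arsinh}(\sigma_\tau x/2),\qquad \zeta_\tau=\frac{\sigma_\tau}{x\sqrt{1+qs_\tau/4}},$$

$$\mathbf A_\tau=\begin{pmatrix}1&0\\ q/2&1\end{pmatrix}\begin{pmatrix}1&s_\tau\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ q/2&1\end{pmatrix}=\begin{pmatrix}\cosh\varphi_\tau&\zeta_\tau\sinh\varphi_\tau\\ \zeta_\tau^{-1}\sinh\varphi_\tau&\cosh\varphi_\tau\end{pmatrix}.$$

This matrix sends $(1,z_\tau-q/2)^T$ to $(1+s_\tau z_\tau)(1,z_{\tau+1}-q/2)^T$. Thus

$$Y_{l,k}=(1,0)\,\mathbf A_{k-1}\cdots\mathbf A_l\,(1,z_l-q/2)^T,\qquad 0\le\sigma_\tau x-\varphi_\tau\le\sigma_\tau^3x^3/24.\tag{A4}$$

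### Appendix B. Proof of Theorem 1, Parts a) and b)

Let $\mathbf X_0\sim f_0$, and let $\mathbf X$ have independent increments $\mathbf X_{\tau+1}-\mathbf X_\tau\sim\mathcal N(\mathbf 0,s_\tau\mathbf I)$. Let $U_i(\rho)$ be the closed cube with center $\mathbf x_i$, half-side $\rho$, and edges along the eigenvectors of $\mathbf Q_i$. Define

$$Z_k=E\Big[\prod_{\tau=0}^kg(\mathbf X_\tau)\Big],\qquad M_i(k)=E\Big[\prod_{\tau=0}^kg(\mathbf X_\tau);\ \mathbf X_k\in U_i(\rho)\Big]>0 .$$

By the Feynman–Kac representation [16], $Z_k=\prod_{\tau\le k}\bar g_\tau$, and $M_i(k)/Z_k$ is the mass of $U_i(\rho)$ under $f_k'$.

*Lemma 2: There is a constant $C_0$, depending only on the Hessians, with the following property. Given $\varepsilon>0$ and a sufficiently small $\rho$, there is $c>0$ such that for all large $k$, all $l<k$ and all $\mathbf y\in U_i(\rho)$,*

$$E\Big[\prod_{\tau=l+1}^kg(\mathbf X_\tau);\,\mathbf X_k\in U_i(\rho)\,\Big|\,\mathbf X_l=\mathbf y\Big]\ge c\,e^{-\frac12\Lambda(\mathbf Q_i)-\varepsilon T-C_0w\|\mathbf y-\mathbf x_i\|^2}.\tag{B1}$$

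*Proof:* Take $\mathbf x_i=\mathbf 0$ and $\mathbf Q_i$ diagonal. By b) and c), for each $\delta\in(0,1)$ there is $K_\delta$ such that everywhere

$$-\log g(\mathbf x)\le\tfrac12\mathbf x^T\mathbf Q_i\mathbf x+\delta\|\mathbf x\|^2+K_\delta\|\mathbf x\|^4 .$$

Let $\tilde P$ be the law of the walk from $\mathbf X_l=\mathbf y$, reweighted by $\prod_{\tau=l+1}^k\exp(-\frac12\mathbf X_\tau^T\mathbf Q_i\mathbf X_\tau)$. Under $\tilde P$ the coordinates are independent Gaussian chains.

A coordinate with eigenvalue $q$ and starting value $y$ has means $\mu_\tau y$, where $\boldsymbol\mu=(\mathbf I+q\boldsymbol\Gamma)^{-1}\mathbf 1$. Its covariance matrix is $\boldsymbol\Gamma(\mathbf I+q\boldsymbol\Gamma)^{-1}$, with diagonal entries $v_\tau$. Each transition multiplies the mean by a factor in $(0,1]$. Hence

$$0\le\mu_\tau\le1,\qquad \sum\mu_\tau^2\le w(q)/q,\qquad \sum v_\tau\le\max(1,1/q)\,T .$$

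Moreover $v_\tau\le1/z_\tau(q)$, since fixing $\mathbf X_l$ and adding the weights after time $\tau$ can only reduce the variance.

As $z_\tau\to\infty$, we have $K_\delta v_\tau\le\delta$ outside a finite set of times that does not depend on $l,k$. Let

$$V=\sum_{\tau=l+1}^k\big(\delta\|\mathbf X_\tau\|^2+K_\delta\|\mathbf X_\tau\|^4\big).$$

If $K_\delta m\rho^2\le1$, the preceding bounds give

$$\tilde E V\le C_1\big(\delta T+w\|\mathbf y\|^2\big)+C_\delta,$$

where $C_1$ depends only on the Hessians.

For large $k$, each coordinate of $\mathbf X_k$ has mean in $[-\rho,\rho]$ and variance at most $\rho^2$. Thus $\tilde P\{\mathbf X_k\in U_i(\rho)\}\ge3^{-m}$. Jensen's inequality, conditional on this event, gives

$$\tilde E[e^{-V};\mathbf X_k\in U_i(\rho)]\ge3^{-m}\exp(-3^m\tilde EV).$$

Multiply by the normalizing constant of $\tilde P$, given by (A1), and choose $\delta$ small. **Q.E.D.**

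Integrate (B1), with $l=0$, against $gf_0$ over $U_i(\rho)$. Since $w_{0,k}\ge c$, we obtain

$$M_i(k)\ge c\,w_{0,k}^{-m/2}e^{-\frac12\Lambda_{0,k}(\mathbf Q_i)-\varepsilon T_{0,k}}.\tag{B2}$$

Let $\bar q\ge2$ bound all eigenvalues of the $\mathbf Q_i$. By Lemma 1 i) and ii),

$$w_{0,k}(q)D_{0,k}(q)\le q(k+1)Y_{0,k}(q),\qquad T_{0,k}\le C\big(1+\log Y_{0,k}(2)\big).$$

Hence, for large $k$,

$$M_i(k)\ge c\,k^{-m/2}\,Y_{0,k}(\bar q)^{-C},\qquad \log Y_{0,k}(\bar q)\le\sum_{\tau<k}\log\big(1+\bar q(\tau+1)s_\tau\big).\tag{B3}$$

*Part a).* From $1+s_\tau z_\tau=z_\tau/(z_{\tau+1}-q)$ we get

$$Y_{0,k}\le\prod_{\tau=1}^k(1-q/z_\tau)^{-1}=e^{o(k)}.$$

So (B3) gives $Z_k=e^{-o(k)}$, and therefore $\limsup\bar g_k=1$.

Fix $\alpha<1$ close to $1$. The set $\mathcal B=\{|g-\alpha|\le(1-\alpha)/2\}$ is compact, and near it $g$ is $C^2$ with $\nabla g\ne0$. For a large integer $d$, the function $\chi=g^d-\alpha^d$ therefore has positive Laplacian on $\mathcal B$.

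Let $P_s$ denote convolution with $\mathcal N(\mathbf 0,s\mathbf I)$. For all small $s$ we have $P_s\chi\ge\chi$ on $\mathcal B$, and $P_s\chi\to\chi$ uniformly on $\mathbb R^m$ as $s\to0$. The function $(g-\alpha)\chi$ is nonnegative, and is bounded away from zero off $\mathcal B$. It follows that, for small $s$,

$$gP_s\chi-\alpha\chi=(g-\alpha)\chi+g(P_s\chi-\chi)\ge0\quad\text{everywhere}.$$

Thus $\int\chi f_{k+1}\ge(\alpha/\bar g_k)\int\chi f_k$ for large $k$. Since $\int g^df_k\ge\bar g_k^{\,d}$ and $\limsup\bar g_k=1$, we conclude that $\int g^df_k\ge\alpha^d$ for all large $k$. Uniform continuity and Jensen's inequality now give

$$\bar g_{k+d}=\frac{\int g^{d+1}f_k}{\int g^df_k}+o(1)\ge\Big(\int g^df_k\Big)^{1/d}+o(1)\ge\alpha+o(1).$$

Hence $\bar g_k\to1$. In particular $\|f_k'-f_k\|_1\to0$, and for every small $\rho$,

$$p_i(k)=M_i(k)/Z_k+o(1),\qquad \sum_iM_i(k)=(1-o(1))Z_k .\tag{B4}$$

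*Part b).* Each $\mathbf X_\tau$ has density at most $\sup f_0$. Also $g\le\max(1-c,\max_ie^{-c\|\mathbf x-\mathbf x_i\|^2})$. Hölder's inequality gives

$$Z_k\le\max_\tau E[g(\mathbf X_\tau)^{k+1}]\le Ck^{-m/2}.$$

If $\sum ks_k<\infty$, then (B3) gives $M_i(k)\ge ck^{-m/2}$, and (B4) completes the proof. **Q.E.D.**

### Appendix C. A Comparison Principle and Proof of Theorem 1c)

Assume that $\sum ks_k=\infty$. A probability vector $\theta$ on the peaks *beats* $\mathbf x_j$ if, for some $\eta,C>0$ and all $l<k$,

$$\Lambda_{l,k}(\mathbf Q_j)-\sum_i\theta_i\Lambda_{l,k}(\mathbf Q_i)\ge\eta T_{l,k}-C\bar\sigma_l^{-1/2}.\tag{C1}$$

The last term absorbs any additive constant. A peak $\mathbf x_i$ beats $\mathbf x_j$ if the point mass at $i$ does.

*Lemma 3: If some $\theta$ beats $\mathbf x_j$, then $\liminf p_j(k)=0$. If $\mathbf x_i$ beats every other peak, then it takes over.*

*Proof:* If $T\ge1$, Lemma 1 iv) gives $k-l\ge1/\bar\sigma_l$, and hence $w\ge c/\bar\sigma_l$. If $T<1$, the left side of (C1) is bounded, by (A2). So the last term of (C1) may be replaced by $C(1+\sqrt w)$.

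Fix $\varepsilon\le1/2$, small in terms of $\eta$ and the Hessians. Choose $r$ so that on $U_j(r)$,

$$g(\mathbf x)\le\exp\big(-\tfrac{1-\varepsilon}2(\mathbf x-\mathbf x_j)^T\mathbf Q_j(\mathbf x-\mathbf x_j)\big).$$

By (A2), $\Lambda((1-\varepsilon)\mathbf Q_j)\ge\Lambda(\mathbf Q_j)-C_2\varepsilon T$. Here $C_2$, and $c_0$ below, depend only on the Hessians.

Let $\rho\le r/2$. Split $M_j(k)$ according to the last time at which the walk is outside $U_j(r)$. By (A1), the paths that are never outside contribute at most

$$Cw_{0,k}^{-m/2}e^{-\frac12\Lambda_{0,k}(\mathbf Q_j)+C_2\varepsilon T_{0,k}}.$$

The paths that are last outside at time $l<k$ contribute at most

$$Z_l\min\Big\{e^{-\frac12\Lambda_{l,k}(\mathbf Q_j)+C_2\varepsilon T_{l,k}-c_0r^2w_{l,k}},\ P\{\|\mathbf X_k-\mathbf X_l\|\ge r/2\}\Big\}.$$

Now take $\rho$ so small that Lemma 2 applies and $C_0m\rho^2\le c_0r^2/2$. Put

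$$\Pi_k=\prod_iM_i(k)^{\theta_i},\qquad R_k=Z_k/\Pi_k\ge1 .$$

By (B1), for large $k$ and all $l<k$,

$$\Pi_k\ge c\,\Pi_l\exp\Big(-\tfrac12\sum_i\theta_i\Lambda_{l,k}(\mathbf Q_i)-\varepsilon T_{l,k}-\tfrac12c_0r^2w_{l,k}\Big).$$

Divide the contribution of time $l$ by this bound, and the contribution of the paths that are never outside by the bound on $\Pi_k$ from (B2). Using (C1), we obtain

$$\frac{M_j(k)}{\Pi_k}\le Ce^{-\eta T_{0,k}/4}+\sum_{l<k}\kappa_{l,k}R_l,\tag{C2}$$

where

$$\kappa_{l,k}\le Ce^{-\eta T/4+C\sqrt w-c_0r^2w/2}\le C(1+w_{l,k})^{-3}e^{-\eta T_{l,k}/4}.$$

For $k-l\le N$, the quantities $\Lambda,T,w$ are bounded in terms of $N$. In that range we therefore also have $\kappa_{l,k}\le C_NP\{\|\mathbf X_k-\mathbf X_l\|\ge r/2\}$.

We claim that $\sum_l\kappa_{l,k}\to0$. Fix $N$. The terms with $l\ge k-N$ tend to zero because $s_k\to0$. The terms with $l<N$ tend to zero by Lemma 1 v). By Lemma 1 iii) and iv), the remaining terms sum to at most

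$$\frac C{\min(N,1/\bar\sigma_N)}\sum_{l<k}(1+w_{l,k})^{-2}e^{-cS_{l,k}}.$$

By Lemma 1 iii), the indices with $a\le S_{l,k}<a+1$ contribute at most $(a+2)e^{-ca}$ to the last sum, for $a=0,1,\dots$. So that sum is bounded uniformly in $k$. Letting $N\to\infty$ proves the claim.

Consequently (C2) becomes

$$\frac{M_j(k)}{Z_k}R_k\le o(1)\max_{l\le k}R_l .\tag{C3}$$

If $R_k$ is bounded, then $p_j(k)\to0$ by (B4). Otherwise $p_j(k)\to0$ along the times at which $R_k$ attains a new maximum. This proves the first assertion.

For the second, take $\Pi_k=M_i(k)$ and use the same $\varepsilon,r,\rho$ for all $j\ne i$. Summing (C3) over $j\neq i$ and using (B4), we get

$$(1-o(1))R_k\le1+o(1)\max_{l\le k}R_l .$$

Hence $R_k$ is bounded, and then $R_k\to1$. **Q.E.D.**

Under the hypothesis of Theorem 1c), the differences $F_t(\mathbf Q_j)-F_t(\mathbf Q_i)$ have a positive minimum. By (A2), $\mathbf x_i$ beats every other peak, so it takes over. **Q.E.D.**

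### Appendix D. Proof of Theorem 2

Put $G_k(q)=\log\big(Y_{0,k}(q)/Y_{0,k}(1)\big)$ and $H_k=G_k(2)$. Since $z_\tau$ is nondecreasing in $q$, each sequence $G_k(q)$ is monotone in $k$, and $H_k$ is nondecreasing.

*Lemma 4: Suppose that $H_k\to\infty$. Then $\Phi$ is a criterion of the schedule in either of the following cases.*

i) *$G_{k+1}(q)-G_k(q)=(\Phi(q)+o(1))(H_{k+1}-H_k)$ for every $q$.*

ii) *$G_k(q)/H_k\to\Phi(q)$ for every $q$, and $\bar\sigma_kH_k^2$ is bounded.*

*Proof:* Since $H_k\to\infty$, the second bound in (B3) forces $\sum ks_k=\infty$. Write $H=H_k-H_l$. In both cases, Lemma 1 i) shows that for every $q$ and $\varepsilon$ there is $C$ with

$$\Big|\log\frac{D_{l,k}(q)}{D_{l,k}(1)}-\Phi(q)H\Big|\le\varepsilon H+C\bar\sigma_l^{-1/2}.$$

In case ii), this uses $H_k+H_l=H+2H_l\le H+C\bar\sigma_l^{-1/2}$. Lemma 1 i) and ii) also give $H\ge(T-1)\log2$. So $\mathbf x_i$ beats $\mathbf x_j$ whenever $\operatorname{tr}\Phi(\mathbf Q_i)<\operatorname{tr}\Phi(\mathbf Q_j)$, and Lemma 3 applies. **Q.E.D.**

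We use an elementary fact. Let $u_{k+1}=\psi_k(u_k)>0$, where $\psi_k(u)$ is increasing and $\psi_k(u)/u$ is decreasing. Suppose that for each $u$,

$$\psi_k(u)=u+h_k\big(J(u)+o(1)\big),\qquad h_k>0,\quad\sum h_k=\infty,$$

where $J>0$ on $(0,u^*)$ and $J<0$ on $(u^*,\infty)$. Then $u_k\to u^*$. Indeed, fix $u^+>u^*$. For large $k$ the interval $(0,u^+]$ is invariant, while above it $u_{k+1}\le(1-ch_k)u_k$. The argument from below is the same.

a) Take $u_k=\sigma_kz_k$. By (A3),

$$\psi_k(u)=q\sigma_{k+1}+\frac{\sigma_{k+1}}{\sigma_k}\frac u{1+\sigma_ku}=u+\sigma_k\big(q-\gamma u-u^2+o(1)\big).$$

Also $\sum\sigma_k=\infty$, because $1/\sigma_k=O(k)$. Hence

$$\log(1+s_kz_k)=\tfrac12\sigma_k\big(\sqrt{\gamma^2+4q}-\gamma+o(1)\big).$$

b) Take $u_k=z_k/(k+1)$. Since $(k+1)s_k=o(1/k)$, we have $\psi_k(u)=u+(q-u+o(1))/(k+2)$. Hence $\log(1+s_kz_k)=(q+o(1))(k+1)s_k$.

c) Here $q(k_b-k_{b-1})\le z_{k_b}\le q(k_b+1)$, so $s_{k_b}z_{k_b}=c_bq(1+o(1))$. The increment of $G(q)$ at time $k_b$ tends to $\log\frac{1+cq}{1+c}$, or to $\log q$ if $c=\infty$. All other increments vanish.

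In each case Lemma 4 i) applies, after an increasing affine change of $\Phi$. **Q.E.D.**

### Appendix E. Proofs of Theorems 3 and 4

Consider two families of functions, which we call *bursts* and *plateaus* respectively:

$$\psi(q)=\log\frac{1+\beta q}{1+\beta},\qquad\qquad \psi(q)=\log\frac{\cosh(\beta\sqrt q)}{\cosh\beta},\qquad \beta>0.$$

*Lemma 5: Suppose that $\Psi_\nu(q)/\Psi_\nu(2)\to\Phi(q)$ for every $q$, where each $\Psi_\nu$ is a finite sum of bursts. Then $\Phi$ is a criterion of some schedule. If each $\Psi_\nu$ is instead a finite sum of plateaus, then $\Phi$ is a criterion of a cooling schedule.*

*Proof:* List the summands of $\Psi_1$ and repeat this list $N_1$ times, then do the same with $\Psi_2$, and so on. Choose the $N_\nu$ so that $N_\nu\Psi_\nu(2)\ge\nu(1+\Psi_{\nu+1}(2))$. This gives functions $\psi_1,\psi_2,\dots$, with parameters $\beta_b$ and partial sums $B_b$. Along the indices $b$ that complete a copy of a list, $B_b(2)\to\infty$ and $B_b(q)/B_b(2)\to\Phi(q)$. Along the same indices, the ratio of consecutive values of $B_b(2)$ tends to $1$.

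Assign to $\psi_b$ the generations $k_b\le\tau<k_{b+1}=k_b+n_b$, with $k_1=0$. The lengths $n_b$ are chosen successively.

For a burst, use variance $\beta_b/n_b$ in the last generation of the block and zero in the others. In that generation $qn_b\le z_\tau\le q(n_b+k_b)$. Therefore

$$\log Y_{k_b,k_{b+1}}(q)=\log(1+\beta_bq)+O(k_b/n_b).$$

For a plateau, use $\sigma_\tau=\sigma=\beta_b/n_b$ throughout the block. By (A4),

$$Y_{k_b,k_{b+1}}(q)=\cosh(n_b\varphi)+\zeta\,(z_{k_b}-q/2)\sinh(n_b\varphi).$$

Its logarithm is $\log\cosh(\beta_b\sqrt q)+O\big(\sigma(k_b+1)+\beta_b\sigma^2\big)$. In both cases the implied constants depend only on $q$.

Take $n_b$ so large that these errors are $O(b^{-2})$ and that $\sigma_\tau\le(1+B_b(2))^{-2}$ in the block. For plateaus, require also that $\sigma$ be smaller than in the previous block. Then $G_{k_{b+1}}(q)=B_b(q)+O(1)$. Since $G_k(q)$ is monotone in $k$, it follows that $G_k(q)/H_k\to\Phi(q)$. By construction $\bar\sigma_kH_k^2$ is bounded, so Lemma 4 ii) applies. **Q.E.D.**

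*Theorem 3, sufficiency.* For $0<t<1$, the function $tF_t(q)$ is the burst with $\beta=t/(1-t)$. Approximate $\mu$ weakly by finitely supported measures on $(0,1)$ whose mass at each point $t$ is a rational multiple of $t$. After denominators are cleared, Lemma 5 applies to $(\Phi-\Phi(1))/(\Phi(2)-\Phi(1))$.

*Theorem 3, necessity.* Suppose that $\Phi$ is a criterion and has no representation (4). As $\Phi$ is nonconstant, $\mu=0$ does not represent it either.

For a finite set $\mathcal E\supset\{1,2\}$, the measures that satisfy (4) on $\mathcal E$ form a weakly compact set, because $F_t(2)\ge\log2$. If all these sets were nonempty, they would have a common element. So one of them is empty. For this $\mathcal E$, the vector $\Phi|_{\mathcal E}$ lies outside the convex cone of vectors

$$\Big(\alpha+\int F_t(q)\,d\mu\Big)_{q\in\mathcal E},\qquad\alpha\in\mathbb R,\ \mu\ge0 .$$

The cone is closed, by the same compactness. Separation gives numbers $n_q$ such that

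$$\sum n_q=0,\qquad \sum n_qF_t(q)\ge0\ \text{ for all }t,\qquad \sum n_q\Phi(q)<0 .$$

Increase $n_2$ and decrease $n_1$ by the same small amount, which makes the middle inequality strict on $[0,1]$. After a further perturbation and scaling, the $n_q$ are integers.

Let $\mathbf Q_1$ have the eigenvalue $q$ with multiplicity $\max(n_q,0)$, and let $\mathbf Q_2$ have it with multiplicity $\max(-n_q,0)$. The two matrices have the same size. On a landscape with these two peaks, the criterion makes $\mathbf x_1$ take over. But $F_t(\mathbf Q_2)<F_t(\mathbf Q_1)$ for all $t$, so Theorem 1 b) and c) exclude this. **Q.E.D.**

*Theorem 4.* If $\Delta_i>0$, the minimax theorem [17] gives a probability measure $\mu$ with

$$\int\big(F_t(\mathbf Q_j)-F_t(\mathbf Q_i)\big)\,d\mu\ge\Delta_i\qquad\text{for all }j\ne i.$$

Theorem 3 supplies the schedule.

Suppose that $\Delta_i<0$. If $\sum ks_k<\infty$, no peak takes over, by Theorem 1b). Otherwise, (A2) shows that the minimizing $\theta$ in (5) beats $\mathbf x_i$, and Lemma 3 applies. **Q.E.D.**

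### Appendix F. Proof of Theorem 5

a) By Theorem 1b), we may assume that $\sum ks_k=\infty$. All $\sigma_k$ are then positive. Start (A3) at time $l$ from $z_l=q/2$, and let $\mathbf H(\varphi)$ be the matrix with diagonal entries $\cosh\varphi$ and off-diagonal entries $\sinh\varphi$. By (A4),

$$Y_{l,k}=(1,0)\,\mathbf H(\varphi_{k-1})\operatorname{diag}\Big(1,\frac{\zeta_{k-1}}{\zeta_{k-2}}\Big)\mathbf H(\varphi_{k-2})\cdots\operatorname{diag}\Big(1,\frac{\zeta_{l+1}}{\zeta_l}\Big)\mathbf H(\varphi_l)\,(1,0)^T.$$

Replace each $\zeta_\tau/\zeta_{\tau-1}$ by $\sigma_\tau/\sigma_{\tau-1}$. All entries are nonnegative. The correction factors are at least $1$, and their product is at most $\sqrt{1+qs_0/4}$. So $\log Y_{l,k}$ changes by $O(1)$.

In the basis $(1,1),(1,-1)$, the matrix $\mathbf H(\varphi)$ is $\operatorname{diag}(e^\varphi,e^{-\varphi})$. The matrix $\operatorname{diag}(1,\sigma_\tau/\sigma_{\tau-1})$ becomes symmetric with unit row sums and off-diagonal entries

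$$\pi_\tau=\tfrac12(1-\sigma_\tau/\sigma_{\tau-1}).$$

These lie in $[0,1/2]$ because the schedule is nonincreasing. The modified product therefore equals $E\exp(\sum_\tau\epsilon_\tau\varphi_\tau)$. Here $\epsilon_l,\dots,\epsilon_{k-1}$ is a Markov chain of signs, which starts uniformly and flips at step $\tau$ with probability $\pi_\tau$. This is a discrete form of Kac's random-sign representation for the telegraph equation [18].

The function

$$\omega(x)=\log E\exp\Big(x\sum_\tau\epsilon_\tau\sigma_\tau\Big)$$

is even and convex, hence nondecreasing on $[0,\infty)$. By (A4) and Lemma 1 i), for each fixed $x>0$,

$$\log\frac{D_{l,k}(x^2)}{D_{l,k}(1)}=\omega(x)-\omega(1)+O\Big(1+\sum_{\tau=l}^{k-1}\sigma_\tau^3\Big).$$

By Lemma 1 iii), the error is at most $\varepsilon T+C_\varepsilon$ for every $\varepsilon>0$.

Choose $\beta<1$ with $\mathbf Q_i\prec\beta\mathbf Q_j$. The Tomić–Weyl inequality [19] states that weak submajorization orders the sums of every nondecreasing convex function. Applied to $\omega$, it gives

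$$\Lambda(\mathbf Q_i)\le\Lambda(\beta\mathbf Q_j)+\varepsilon T+C_\varepsilon$$

for every $\varepsilon>0$. By (A2), $\Lambda(\beta\mathbf Q_j)\le\Lambda(\mathbf Q_j)-cT$. Hence $\mathbf x_i$ beats $\mathbf x_j$, and Lemma 3 applies.

b) By Theorem 3, $\Phi$ is continuous. If $\Phi(x^2)$ is not convex, there are positive $x,y$ and $u<(x+y)/2$ with $\Phi(x^2)+\Phi(y^2)<2\Phi(u^2)$. Take two peaks with $\mathbf Q_1=\operatorname{diag}(x^2,y^2)$ and $\mathbf Q_2=u^2\mathbf I$. The criterion makes $\mathbf x_1$ take over. Since $\mathbf Q_2\prec\mathbf Q_1$, this contradicts a).

c) Concavity of (4) excludes $p>1$, and b) excludes $p<1/2$. The cases $p=1/2$ and $p=1$ follow from Theorem 2 a) and b), with the cooling schedules $\sigma_k=(k+1)^{-1/2}$ and $\sigma_k=1/((k+2)\sqrt{\log(k+2)})$.

For $1/2<p<1$, a change of variable gives

$$\int_0^\infty\log\frac{\cosh(\beta\sqrt q)}{\cosh\beta}\,\frac{d\beta}{\beta^{2p+1}}=C_p(q^p-1),\qquad0<C_p<\infty .$$

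Approximate the integral, locally uniformly in $q$, by finite sums with positive rational weights. Lemma 5 for plateaus completes the proof. **Q.E.D.**

### Appendix G. Proof of Theorem 6

Selection raises the mean fitness by $\operatorname{Var}_{f_k}[g]/\bar g_k$, and mutation lowers it by at most $L\bar r(k)$, as in Section IV of [1]. Put $e_k=1-\bar g_k$. Since $\bar r(k)$ is a fixed multiple of $\sigma_k$, condition (6) gives

$$0\le\sigma_k\le C(e_k-e_{k+1}).$$

Thus $e_k$ is nonincreasing and $\sigma_k\to0$, so the preceding results apply. Use (B3), the inequality $\log(1+u)\le\sqrt u$, and summation by parts. For large $k$,

$$\sum_{\tau\le k}e_\tau\le-\log Z_k\le C\log k+C\sum_{\tau<k}\sigma_\tau\sqrt{\tau+1}\le C\log k+C\sum_{\tau<k}\frac{e_\tau}{\sqrt{\tau+1}}.$$

All but finitely many terms of the last sum can be absorbed into the left side. Hence $(k+1)e_k\le C\log(k+2)$ for all $k$, and so $k\sigma_k\le C\log(k+2)$. A second summation by parts gives

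$$\sum_k k\sigma_k^2\le C\sum_k(e_k-e_{k+1})\log(k+2)\le C+C\sum_{k\ge1}\frac{e_k}k<\infty .$$

Theorem 1 gives the remaining assertions. **Q.E.D.**
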